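\documentclass[reqno,final]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{a4wide}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Frequencies in nested Bernoulli trials]{On the frequencies in nested Bernoulli trials and\\ optimal matching under a permutation group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the frequencies, the frequencies of frequencies, and so on, in nested Bernoulli trials can be predicted. The error of a prediction is the least fraction of trials that must be reversed to make it true. For a fixed success probability in $(0,1)$ and $k$ stages of common length $n\to\infty$, the least expected error has order $n^{-1/2}$ if $k=1$ and $n^{-1}$ if $k=2$. For all $k\geq3$ it is asymptotic to the same multiple of $1/(n\sqrt{\log n})$, uniformly in $k$. We deduce this from a quantitative law of large numbers modulo an arbitrary finite permutation group. We also show that the best matching of two independent samples of $\ell$ uniform points of $[0,1]^d$, $d\geq3$, by an element of a transitive group $G$ has expected cost per point of order $|G|^{-1/(d\ell)}$, and we give the corresponding formula for every intransitive group. The proofs rest on a new bound for the number of orbits of a permutation group on colourings.
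\end{abstract}

\maketitle

\section{Introduction and main results}

To a frequentist, the statement that a coin has success probability $p$ is a prediction about the proportion of successes in a long run of tosses. For a run of finite length $n_1$ the prediction holds only with some probability. That probability is in turn a prediction about $n_2$ repetitions of the whole run, and so on. \citet{schlemm} proposed to study this regress quantitatively. He followed one count at each stage, set it equal to its (generally non-integer) expectation, and showed that for stages of common length $n$ the resulting probabilities converge to a limit that is asymptotic to $(2\pi n)^{-1/3}$. In this paper we keep all the counts, as integers, and ask how well the complete record of nested frequencies is determined by $p$.

Fix $p\in(0,1)$ and integers $n_1,\ldots,n_k\geq2$. Let $S_0=\{0,1\}$, and let $S_j$ be the set of multisets of $n_j$ elements of $S_{j-1}$. An element of $S_1$ is a number of successes, an element of $S_2$ says how many runs had each number of successes, and so on. Let $\Xi_0$ be a Bernoulli$(p)$ variable, and let $\Xi_j\in S_j$ be the multiset of $n_j$ independent copies of $\Xi_{j-1}$. Outcomes are compared by the metrics $\rho_0(x,y)=|x-y|$ and
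\begin{equation}\label{eq-rho}
\rho_j(x,y)=\min_{\pi\in\Sym(n_j)}\frac1{n_j}\sum_{a=1}^{n_j}\rho_{j-1}(x_a,y_{\pi(a)}).
\end{equation}
Thus $\rho_k(x,y)$ is the least fraction of the $n_1\cdots n_k$ tosses that must be reversed to turn $x$ into $y$. It is the iterated Kantorovich metric of \citet{vershik}. We study the error of the best prediction,
\[
r(n_1,\ldots,n_k)=\min_{y\in S_k}\E\rho_k(\Xi_k,y),
\]
and write $r_{k,n}$ for it when all lengths equal $n$.

For a random element $X$ of a Polish metric space $(S,\rho)$ and $t\geq0$, the quantisation error and the distortion-rate function are
\[
Q_X(t)=\inf_{\mathcal C\subset S,\ 1\leq|\mathcal C|\leq\ee^t}\E\min_{a\in\mathcal C}\rho(X,a),
\qquad
D_X(t)=\inf_{I(X;\hat X)\leq t}\E\rho(X,\hat X),
\]
where $I$ is mutual information and logarithms are natural. Both functions are non-increasing, $D_X$ is convex, and $D_X\leq Q_X$. For Brownian motion $W$ in $L^1[0,1]$, \citet[Theorem 6.1]{ds} proved that there is a constant $\kappa\in(0,\infty)$ with
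\begin{equation}\label{eq-kappa}
D_W(t)\sim Q_W(t)\sim\kappa t^{-1/2},\qquad t\to\infty.
\end{equation}
We know no closed form for $\kappa$. With $\Phi$ the standard normal distribution function, put
\[
\sigma=\sqrt{p(1-p)},\qquad c_2=\sqrt{2/\pi}\int_\R\sqrt{\Phi(z)(1-\Phi(z))}\,\dd z,\qquad c=3^{3/4}\sqrt{2\pi}\,\kappa.
\]

\begin{theorem}\label{thm-n-large}
Fix $p\in(0,1)$. As $n\to\infty$,
\[
r_{1,n}\sim\sigma\sqrt{\frac2{\pi n}},\qquad r_{2,n}\sim\frac{c_2\sigma}{n},\qquad r_{k,n}\sim\frac{c\sigma}{n\sqrt{\log n}}\quad\text{uniformly in }k\geq3.
\]
More generally, let $k\geq3$ and $T=\sum_{j=3}^k\log(n_j!)/(n_3\cdots n_j)$. If $k$ and the lengths vary in such a way that $T\to\infty$ and $T^2/\min(n_1,n_2)\to0$, then
\begin{equation}\label{eq-general}
r(n_1,\ldots,n_k)\sim\frac{c\sigma}{\sqrt{n_1n_2T}}.
\end{equation}
\end{theorem}

With a common length, each of the first two stages reduces the error by a factor of order $\sqrt n$, and the third by a factor of order $\sqrt{\log n}$. All later stages together gain only a factor $1+o(1)$. By \eqref{eq-general}, even a fourth stage of length $n^{3n}$ asymptotically only halves the error. Our next result concerns fixed $n$. It identifies the tolerance at which the probability of observing the predicted frequencies jumps from zero to one.

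\begin{theorem}\label{thm-n-fixed}
For every $n\geq2$ and $p\in(0,1)$, the sequence $r_{k,n}$ is non-increasing in $k$ and has a limit $r_n>0$. As $k\to\infty$,
\[
\max_{y\in S_k}\PP\big(\rho_k(\Xi_k,y)\leq\varepsilon\big)\longrightarrow
\begin{cases}0&\text{if }\varepsilon<r_n,\\ 1&\text{if }\varepsilon>r_n.\end{cases}
\]
For fixed $p$ and $n\to\infty$, one has $r_n\sim c\sigma/(n\sqrt{\log n})$.
\end{theorem}

Recording frequencies means recording a sample up to the action of a permutation group: the symmetric group for a single run, and the automorphism group of a tree for nested runs. We treat all permutation groups at once. Let $G\leq\Sym(\Omega)$ with $|\Omega|=\ell<\infty$, and let $\bX,\bY\in S^\Omega$ be two independent families of independent copies of $X$. Put
\[
\rho_G(x,y)=\min_{g\in G}\frac1\ell\sum_{i\in\Omega}\rho(x_i,y_{g(i)}),\qquad
r_G(X)=\inf_{y\in S^\Omega}\E\rho_G(\bX,y),\qquad
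\delta_G(X)=\E\rho_G(\bX,\bY).
\]
The prediction error $r_G$ and the matching cost $\delta_G$ satisfy $r_G\leq\delta_G\leq2r_G$.

Both are governed by one number for each point of $\Omega$. For $A\subset\Omega$, let $G_{(A)}$ be the pointwise stabiliser of $A$ and $\psi(A)=\log[G:G_{(A)}]$. This is the entropy of the restriction to $A$ of a uniform element of $G$, so $\psi$ is submodular. The non-empty sets minimising $\psi(A)/|A|$ are therefore closed under unions, and the largest one, $A_1$, is $G$-invariant. Give each $i\in A_1$ the \emph{rate} $t_i=\psi(A_1)/|A_1|$, and repeat the construction with $G_{(A_1)}$ acting on $\Omega\setminus A_1$ until every point has a rate. The vector of rates is the lexicographically optimal base of $\psi$ in the sense of \citet{fujishige}. If $G$ is transitive, then $A_1=\Omega$ and
\[
t_i=\frac{\log|G|}{\ell}\qquad\text{for all }i.
\]

\begin{theorem}\label{thm-group}
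Let $G$ be any permutation group of degree $\ell$, with rates $t_i$. Suppose that $v=(\E\rho(X,o)^2)^{1/2}$ is finite for a point $o\in S$. Then, for every $s\geq0$,
\[
\frac1\ell\sum_{i\in\Omega}D_X(t_i)\ \leq\ r_G(X)\ \leq\ \frac1\ell\sum_{i\in\Omega}Q_X\big((t_i-s)_+\big)+7v\ee^{-s/5}.
\]
\end{theorem}

For example, let $X$ be a word of $m\to\infty$ Bernoulli$(p)$ trials with the normalised Hamming distance, and let $G$ be transitive with $\log|G|/(m\ell)\to R>0$. Taking $s=\sqrt m$ and using Shannon's source coding theorem, we find that $r_G(X)\to D_{\Xi_0}(R)$. A single orbit of $G$ is thus an asymptotically optimal lossy code, whatever the structure of $G$. Orbits of the symmetric group are the permutation codes of \citet{bjw}. For points in a cube, a multiscale version of the proof gives the matching cost up to absolute constants.

\begin{theorem}\label{thm-cube}
Let $X$ be uniform on $[0,1]^d$, $d\geq3$, with the metric of the maximum norm. For every permutation group $G$ of degree $\ell$,
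\[
\frac1{6\ell}\sum_{i\in\Omega}\ee^{-t_i/d}\ \leq\ r_G(X)\ \leq\ \delta_G(X)\ \leq\ \frac{64}{\ell}\sum_{i\in\Omega}\ee^{-t_i/d}.
\]
In particular, $\delta_G(X)$ is of order $|G|^{-1/(d\ell)}$ for every transitive group $G$.
\end{theorem}

For the symmetric group this is the classical rate $\ell^{-1/d}$ of optimal matching \citep{dudley,akt}. The same group shows that the upper bound for $\delta_G$ fails when $d\leq2$. The source of all these estimates is the following count, in which $G^A\cong G/G_{(A)}$ is the group induced on an invariant set $A$.

\begin{theorem}\label{thm-orbits}
Let $G$ be a permutation group on a set $\Omega$ of size $\ell$, let $M$ be a positive integer and let $R\geq16$. If $|G^A|\geq(RM)^{|A|}$ for every invariant set $A$, then $G$ has at most $\exp(3\ell R^{-1}\log R)$ orbits on $\{1,\ldots,M\}^\Omega$.
\end{theorem}

For a transitive group the hypothesis reads $RM\leq|G|^{1/\ell}$. The number of orbits is therefore $\ee^{o(\ell)}$ if $M/|G|^{1/\ell}\to0$, whereas it is trivially at least $2^\ell$ if $M\geq2|G|^{1/\ell}$. Symmetric groups show that the constant $3$ cannot be replaced by a number smaller than $1/\ee$.

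The closest earlier result on nested trials is qualitative. The split-words filtration with branching numbers $n_j$ is standard if and only if $\sum_j\log(n_j!)/(n_1\cdots n_j)=\infty$. This is due to \citet{vershik}, Heicklen, Laurent and \citet{ceillier}; see \citet{cl} for the history. The partial sums of this series are the rates of the automorphism groups of the trees. Theorems~\ref{thm-group} and~\ref{thm-cube} show that the same condition governs any sequence of transitive groups: $r_G(X)\to0$ for every square-integrable $X$ if and only if $\ell^{-1}\log|G|\to\infty$. For a single stage of sampling from an infinite-dimensional law, logarithmic rates for the Wasserstein distance between the sample and its law appear in \citet{blg}, \citet{catalano} and \citet{heyuan}. On the side of group theory, \citet{bp} proved that a group without large alternating composition factors has exponentially many orbits on subsets. \citet{dhm} proved that for a transitive group some colouring with at most $48|G|^{1/\ell}$ colours has trivial stabiliser. Theorem~\ref{thm-orbits} describes the other side of that threshold.

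\section{Proofs}

We prove Theorem~\ref{thm-orbits} first, then Theorems~\ref{thm-group} and~\ref{thm-cube}, and finally the two theorems on nested trials. Bounds on numbers of orbits will be turned into bounds on distances by the following standard tool.

\begin{lemma}[Marton's inequality]\label{lem-marton}
Let $P$ be a product of $\ell$ probability measures on Polish spaces and let $P(E)>0$. There is a coupling of $P$ and $P(\,\cdot\mid E)$ in which the expected fraction of differing coordinates is at most $\sqrt{\log(1/P(E))/(2\ell)}$.
\end{lemma}
\begin{proof}
Apply the transportation inequality of \citet{marton} to $P(\,\cdot\mid E)$, whose relative entropy with respect to $P$ is $\log(1/P(E))$.
\end{proof}

We use three facts about finite groups.
\begin{itemize}
\item A primitive group of degree $n$ that does not contain $\Alt(n)$ has order less than $4^n$ \citep{ps}.
\item A subdirect product of copies of a non-abelian simple group is a direct product of full diagonal subgroups, one for each part of a partition of the copies \citep[p.~328]{scott}.
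\item For $n\geq7$, every automorphism of $\Alt(n)$ is induced by $\Sym(n)$, and the subgroups of index $n$ in $\Alt(n)$ are the point stabilisers \citep{dm}.
\end{itemize}
The next lemma is a variant of the analysis of linked alternating factors in \citet{bs} and \citet{dhm}. We allow a block system to consist of a single block.

\begin{lemma}\label{lem-transitive}
Let $G\leq\Sym(O)$ be transitive, with $|O|\geq2$. There is a system of blocks $\Delta$ of size $n\geq2$ such that the kernel $K$ of the action on the blocks has one of the following properties: either $|K|\leq4^{|O|}$, or $n\geq9$ and $K\geq\prod_\Delta\Alt(\Delta)$.
\end{lemma}
\begin{proof}
Choose a system with the least possible block size $n\geq2$, and let $m=|O|/n$. The stabiliser of a block acts primitively on it, and $K$ embeds in the product of these $m$ primitive groups. If they do not contain the alternating group, or if $n\leq8$, they have order at most $4^n$ and the first alternative holds. It also holds if $K=1$.

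In the remaining case, $K$ induces on every block a non-trivial normal subgroup of $\Alt(\Delta)$ or $\Sym(\Delta)$. Its commutator subgroup $K'$ is therefore a subdirect product of the groups $\Alt(\Delta)$. So the blocks are partitioned into parts, and $K'$ is a direct product of diagonal subgroups, one for each part. A diagonal subgroup acts in equivalent ways on all blocks of its part.

Call two points twins if they have the same stabiliser in $K'$. A class of twins consists of exactly one point from each block of one part. Since $K'$ is normal in $G$, these classes form a block system for $G$, with blocks of some size $u$. If $u=1$, the second alternative holds. Otherwise $u\geq n$ by the choice of $n$. An element of $K$ preserves every $\Delta$ and the relation of being twins, so it is determined by its action on one block from each part. Hence $|K|\leq(n!)^{m/u}\leq n^m\leq4^{|O|}$.
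\end{proof}

For an intransitive group there is one further possibility.

\begin{lemma}\label{lem-structure}
Let $G\leq\Sym(\Omega)$, where $\Omega\neq\emptyset$ and every orbit has at least two points. Then one of the following holds.
\begin{enumerate}
\item[(a)] Two distinct orbits are isomorphic as $G$-sets.
\item[(b)] Some orbit $O$ has a system of blocks of size $n\geq2$ on which $G^O$ acts with a kernel of order at most $4^{|O|}$.
\item[(c)] Some orbit $O$ has a system of blocks $\Delta$ of size $n\geq9$ such that $G$ contains $\prod_\Delta\Alt(\Delta)$, acting trivially outside $O$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (b) fails. By Lemma~\ref{lem-transitive}, each $G^O$ has a normal subgroup $L_O=\prod_\Delta\Alt(\Delta)$, with blocks of size at least $9$. It is a minimal normal subgroup, because its simple factors are permuted transitively. Its centraliser in $\Sym(O)$ is trivial, because distinct points have distinct stabilisers in $L_O$. A non-trivial normal subgroup $H$ of $G^O$ thus satisfies $1\neq[H,L_O]\leq H\cap L_O$, and so it contains $L_O$.

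Choose $O$ with $|G^O|$ maximal. Suppose first that $G_{(O')}\leq G_{(O)}$ for another orbit $O'$. Then equality holds, by maximality. The unique minimal normal subgroup of $G/G_{(O)}$ acts as $L_O$ on $O$ and as $L_{O'}$ on $O'$. Let its simple factors be copies of $\Alt(n)$. For either orbit, the map $i\mapsto\Alt(\Delta\setminus\{i\})$, where $i\in\Delta$, is an equivariant bijection onto the set of subgroups of index $n$ in these factors. Hence (a) holds.

Otherwise, for every $O'\neq O$, the normal subgroup $G_{(O')}$ acts non-trivially on $O$, so its image in $G^O$ contains $L_O$. If the images of two normal subgroups $H,H'$ of $G$ contain $L_O$, then so does the image of $H\cap H'\geq[H,H']$, since $L_O$ is perfect. The image of $G_{(\Omega\setminus O)}$ therefore contains $L_O$, which is (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-orbits}]
We prove a weighted statement by induction on $|\Omega|$. Let a finite group $G$ act on $\Omega$, and let $M_i$, $i\in\Omega$, be positive integers that are constant on orbits. Let $N(\Omega)$ be the number of orbits on $\prod_i\{1,\ldots,M_i\}$. We claim that if
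\begin{equation}\label{eq-hyp}
\prod_{i\in A}(RM_i)\leq|G^A|\qquad\text{for every invariant }A\subset\Omega,
\end{equation}
then $\log N(\Omega)\leq3|\Omega|R^{-1}\log R$. This is trivial for $\Omega=\emptyset$. Otherwise \eqref{eq-hyp} excludes orbits of size one, and Lemma~\ref{lem-structure} applies to $G^\Omega$.

In case (a), let $O\cong O'$. Delete $O'$, and give $O$ the product of the two weights. The number of orbits on colourings is unchanged. Condition \eqref{eq-hyp} persists, since $|G^A|=|G^{A\cup O'}|$ whenever $A\supset O$. The claim follows by induction.

In cases (b) and (c), let $M$ be the weight of $O$, let $m=|O|/n$, and let $K$ be the kernel of $G^O$ on the blocks. Form $\bar\Omega$ by replacing $O$ with its set of $m$ blocks, each of weight
\[
\bar M=M^n\quad\text{in case (b)},\qquad \bar M=2\binom{M+n-1}{n}\quad\text{in case (c)}.
\]
We first show that $N(\Omega)\leq N(\bar\Omega)$. By the orbit-counting lemma, $N(\Omega)$ is the average over $g\in G$ of the product, over the cycles of $g$, of their weights. Consider a cycle of $g$ on the blocks, of length $b$ and passing through $\Delta$. The cycles of $g$ on the points of these $b$ blocks correspond to the cycles of $g^b$ on $\Delta$. There are at most $n$ of them, which settles case (b).

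In case (c), replace $g$ by $ga$, with $a$ uniform in $\prod_\Delta\Alt(\Delta)$. This changes neither the average over $G$ nor the action of $g$ on $\bar\Omega$. The restriction of $(ga)^b$ to $\Delta$ is uniform on a coset of $\Alt(\Delta)$, independently for different cycles of blocks. The average of $M^{\#\text{cycles}}$ over $\Sym(n)$ is $\binom{M+n-1}{n}$, so its average over either coset is at most $\bar M$. Again $N(\Omega)\leq N(\bar\Omega)$.

Next, let $A\supset O$ be invariant, with counterpart $\bar A\subset\bar\Omega$. The kernel of $G^A\to G^{\bar A}$ acts trivially outside $O$, so it embeds in $K$. Thus $|G^{\bar A}|\geq|G^A|/|K|$, and $\bar\Omega$ inherits \eqref{eq-hyp} provided that
\begin{equation}\label{eq-inherit}
(R\bar M)^m|K|\leq(RM)^{nm}.
\end{equation}
Whenever \eqref{eq-inherit} holds, the claim follows by induction. It holds in case (b), because $4^n\leq16^{n-1}\leq R^{n-1}$. It also holds in case (c) if $n<RM/2$, because $|K|\leq(n!)^m$ and
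\[
n!\,\bar M=2M^n\prod_{j=1}^{n-1}\Big(1+\frac jM\Big)\leq2M^n\Big(\frac{9R}{16}\Big)^{n-1}\leq M^nR^{n-1}.
\]

There remains case (c) with $u=n/M\geq R/2$. Here $\bar M\leq2\binom{M+n}{M}\leq(2\ee(1+u))^M$. The function $u^{-1}\log(2\ee(1+u))$ is decreasing, and $\ee(R+2)\leq R^{3/2}$ for $R\geq16$. Hence
\[
\frac{\log\bar M}{n}\leq\frac2R\log\big(\ee(R+2)\big)\leq\frac{3\log R}{R}.
\]
We conclude by using $N(\bar\Omega)\leq\bar M^mN(\Omega\setminus O)$ and the induction hypothesis for $\Omega\setminus O$.
\end{proof}

Say that a permutation group is \emph{$\tau$-spread} if $\psi(A)\geq\tau|A|$ for all $A$. Suppose that $G$ is $\tau$-spread, $R\geq16$ and $RM\leq\ee^\tau$. Let $U$ be a random element of $\{1,\ldots,M\}^\Omega$, and let $\pi(u)$ be the probability that $U$ lies in the orbit of $u$. Then $\E\log(1/\pi(U))$ is the entropy of the orbit of $U$, so it is at most the logarithm of the number of orbits. Theorem~\ref{thm-orbits}, Jensen's inequality and $\log R\leq(5/\ee)R^{1/5}$ give
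\begin{equation}\label{eq-entropy}
\E\sqrt{\frac{\log(1/\pi(U))}{2\ell}}\leq\sqrt{\frac{3\log R}{2R}}\leq2R^{-2/5}.
\end{equation}

The next lemma reduces our upper bounds to spread groups. Let $A_1,A_2,\ldots$ be the sets removed successively in the definition of the rates, and let $\tau_j$ be the rate on $A_j$. Put $V_j=A_1\cup\dots\cup A_j$, and let $G_j$ be the group induced on $A_j$ by $G_{(V_{j-1})}$.

\begin{lemma}\label{lem-layers}
The sequence $\tau_j$ is non-decreasing, $\psi(V_j)=\sum_{i\in V_j}t_i$, and $G_j$ is $\tau_j$-spread. For every $y\in S^\Omega$,
\[
\ell\,\E\rho_G(\bX,y)\leq\sum_j|A_j|\,\E\rho_{G_j}(\bX_{A_j},y_{A_j}).
\]
\end{lemma}
\begin{proof}
The group $G_1$ is $\tau_1$-spread by the definition of $\tau_1$. The function that corresponds to $\psi$ for $G_{(A_1)}$ is $A\mapsto\psi(A_1\cup A)-\psi(A_1)$, and this is at least $\tau_1|A|$. The first three assertions follow by induction.

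For the last one, choose $g\in G$, depending only on $\bX_{A_1}$, to minimise $\sum_{i\in A_1}\rho(X_{g(i)},y_i)$. Since $A_1$ is invariant, the variables $X_{g(i)}$, $i\notin A_1$, are again independent copies of $X$. They can be rearranged further by $G_{(A_1)}$ without affecting $A_1$, and we conclude by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-group}]
We begin with the lower bound. Fix $y$, let $g$ attain the minimum in $\rho_G(\bX,y)$, and put $\hat X_i=y_{g(i)}$ and $s_i=I(X_i;\hat X_i)$. Then $\ell\,\E\rho_G(\bX,y)\geq\sum_iD_X(s_i)$. The $X_i$ are independent, and $(\hat X_i)_{i\in V_j}$ takes at most $[G:G_{(V_j)}]$ values. Therefore
\begin{equation}\label{eq-major}
\sum_{i\in V_j}s_i\leq I\big((X_i)_{i\in V_j};(\hat X_i)_{i\in V_j}\big)\leq\psi(V_j)=\sum_{i\in V_j}t_i.
\end{equation}
If $\tau_1=0$, then $s_i=t_i=0$ on $A_1$, and these points can be ignored. For $\tau_j>0$, let $-\lambda_j$ be the right derivative of $D_X$ at $\tau_j$. The numbers $\lambda_j$ are non-negative and non-increasing in $j$. By convexity, summation by parts and \eqref{eq-major},
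\[
\sum_i\big(D_X(s_i)-D_X(t_i)\big)\geq\sum_j\lambda_j\sum_{i\in A_j}(t_i-s_i)\geq0.
\]

For the upper bound, Lemma~\ref{lem-layers} shows that it suffices to prove
\[
r_G(X)\leq Q_X((\tau-s)_+)+7v\ee^{-s/5}
\]
for a $\tau$-spread group $G$. Constant predictions give $r_G(X)\leq Q_X(0)\leq v$, so we may assume $s\leq\tau$ and $\ee^s\geq32$.

Take any set of at most $\ee^{\tau-s}$ points of $S$ and add $o$ to it. The resulting set has $M\leq2\ee^{\tau-s}$ points. Let $q$ be a nearest-point map onto it, so that $\rho(q(x),o)\leq2\rho(x,o)$. Put $U_i=q(X_i)$ and $U_i'=q(Y_i)$, and let $g\in G$ minimise the fraction of indices with $U_i\neq U'_{g(i)}$. Conditionally on $U'$, apply Lemma~\ref{lem-marton} to the law of $U$ and the orbit of $U'$. Together with \eqref{eq-entropy} for $R=\ee^s/2$, this shows that the expected value of the fraction is at most $2R^{-2/5}$. By the Cauchy--Schwarz inequality,
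\[
\E\rho_G(U,U')\leq\E\frac1\ell\sum_i\mathbf 1\{U_i\neq U'_{g(i)}\}\big(\rho(U_i,o)+\rho(U'_{g(i)},o)\big)\leq4v\sqrt{2R^{-2/5}}\leq7v\ee^{-s/5}.
\]
Here we used that $\sum_i\rho(U'_{g(i)},o)^2$ does not depend on $g$. Since $U'$ is independent of $\bX$,
\[
r_G(X)\leq\E\rho_G(\bX,U')\leq\E\rho(X,q(X))+7v\ee^{-s/5}.
\]
Taking the infimum over the initial set completes the proof.
\end{proof}

In the cube we apply the same idea at every dyadic scale, as \citet{dudley} did with nested partitions for unrestricted transport.

\begin{proof}[Proof of Theorem~\ref{thm-cube}]
Suppose that $I(X;\hat X)\leq t$ and $\E\|X-\hat X\|_\infty=\varepsilon$. Each coordinate of $X-\hat X$ has absolute mean at most $\varepsilon$, so the differential entropy of $X-\hat X$ is at most $d\log(2\ee\varepsilon)$. That of $X$ is zero, whence $t\geq-d\log(2\ee\varepsilon)$. This is Shannon's bound $D_X(t)\geq\ee^{-t/d}/(2\ee)$, and the lower bound follows from Theorem~\ref{thm-group}.

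By Lemma~\ref{lem-layers}, averaged over $y=\bY$, it remains to show that $\delta_G(X)\leq64\ee^{-\tau/d}$ when $G$ is $\tau$-spread. This is trivial if $\ee^\tau<16$. Otherwise let $m\geq0$ be the largest integer with $16\cdot2^{md}\leq\ee^\tau$. For a configuration $x\in([0,1]^d)^\Omega$, let $q_j(x)$ record the dyadic cube of side $2^{-j}$ that contains each $x_i$. Let $P$ be the law of $\bX$. Fix $y$, and put
\[
E_j(y)=\{x:q_j(x)\text{ lies in the $G$-orbit of }q_j(y)\},\qquad P_j=P(\,\cdot\mid E_j(y)).
\]
The events $E_j(y)$ decrease in $j$, and $P_0=P$.

Both $P_{j-1}$ and $P_j$ are $G$-invariant. Under either of them, $q_{j-1}(x)$ is therefore uniform on the orbit of $q_{j-1}(y)$. Given the value of $q_{j-1}(x)$, the measure $P_{j-1}$ is a product of uniform measures on cubes of side $2^{1-j}$. The measure $P_j$ is this product conditioned on $E_j(y)$, an event whose conditional probability is $P(E_j(y))/P(E_{j-1}(y))\geq P(E_j(y))$. Lemma~\ref{lem-marton} now gives
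\[
\int\rho_G(x,y)\,P_{j-1}(\dd x)-\int\rho_G(x,y)\,P_j(\dd x)\leq2^{1-j}\sqrt{\frac{\log(1/P(E_j(y)))}{2\ell}}.
\]
Sum over $1\leq j\leq m$, and note that $\rho_G(x,y)\leq2^{-m}$ on $E_m(y)$. Then average over $y=\bY$, using \eqref{eq-entropy} with $M=2^{jd}$ and $R=16\cdot8^{m-j}$. This choice is allowed because $d\geq3$. We obtain
\[
\delta_G(X)\leq2^{-m}+\sum_{j=1}^m2^{1-j}\cdot\frac23\,2^{-6(m-j)/5}\leq2^{-m}\Big(1+\frac43\sum_{i\geq0}2^{-i/5}\Big)\leq12\cdot2^{-m}.
\]
Finally, $2^{-m}<2\cdot16^{1/3}\ee^{-\tau/d}$ and $24\cdot16^{1/3}<64$.
\end{proof}

We return to nested trials. The fluctuations of the second stage will be approximated by $Z(z)=B(\Phi(z))$, where $B$ is a Brownian bridge. We regard $Z$ as a random element of $L^1(\R)$. The next lemma is obtained by localising \eqref{eq-kappa}, in the manner used for diffusions by \citet{dereich}.

\begin{lemma}\label{lem-gauss}
As $t\to\infty$, one has $D_Z(t)\sim Q_Z(t)\sim ct^{-1/2}$.
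\end{lemma}
\begin{proof}
Let $\varphi=\Phi'$. The substitution $u=\Phi(z)$ identifies $Z$ with $B$ in $L^1((0,1),w(u)\,\dd u)$, where $w=1/(\varphi\circ\Phi^{-1})$. We have
\[
\int_0^1w^{2/3}=\int_\R\varphi^{1/3}=\sqrt3\,(2\pi)^{1/3},\qquad\text{so}\qquad c=\kappa\Big(\int_0^1w^{2/3}\Big)^{3/2}.
\]
Fix $\eta\in(0,1)$. For $i\in\mathbb Z$, let $a_i=\Phi(i\eta)$, let $J_i=[a_i,a_{i+1})$ have length $\lambda_i$, and let $\underline w_i$ and $\overline w_i$ be the infimum and supremum of $w$ on $J_i$. By dominated convergence in the variable $z$, both $\sum_i\underline w_i^{2/3}\lambda_i$ and $\Sigma=\sum_i\overline w_i^{2/3}\lambda_i$ tend to $\int w^{2/3}$ as $\eta\to0$.

Let $\xi$ be an independent standard normal variable, so that $W(u)=B(u)+u\xi$ is a Brownian motion. The processes $W_i=W-W(a_i)$ on $J_i$ are independent Brownian motions, and
\begin{equation}\label{eq-split}
B(u)=W_i(u)+B(a_i)-(u-a_i)\xi,\qquad u\in J_i.
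\end{equation}
By scaling, $W_i$ has quantisation error $\lambda_i^{3/2}Q_W$ and distortion-rate function $\lambda_i^{3/2}D_W$ in unweighted $L^1(J_i)$. Since $D_Z\leq Q_Z$, it suffices to bound $Q_Z$ from above and $D_Z$ from below.

Let $Q_i$ be the quantisation error of $B$ in $L^1(J_i,w(u)\,\dd u)$. Quantise the three terms of \eqref{eq-split} separately, at rates $(1-2\varepsilon)t$, $\varepsilon t$ and $\varepsilon t$. The last two terms are normal variables times fixed functions, so their errors decay exponentially. Letting $\varepsilon\to0$ after $t\to\infty$ gives the first of the following bounds, and $\varepsilon=1/3$ gives the second:
\[
\limsup_{t\to\infty}\sqrt t\,Q_i(t)\leq\kappa\overline w_i\lambda_i^{3/2},\qquad
\sup_{t>0}\sqrt t\,Q_i(t)\leq Cb_i.
\]
Here $C$ is absolute and $b_i=\overline w_i\lambda_i\big(\sqrt{\lambda_i}+\sqrt{a_i(1-a_i)}\big)$. Allot the rate $\theta_it$ to $J_i$, where $\theta_i=\overline w_i^{2/3}\lambda_i/\Sigma$. Taking products of codebooks gives $Q_Z(t)\leq\sum_iQ_i(\theta_it)$. With $z=i\eta$ and $\eta$ fixed,
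\[
\theta_i=\ee^{-z^2/6+O(1+|z|)},\qquad b_i\leq\ee^{-z^2/4+O(1+|z|)},
\]
so $\sum_i\theta_i^{-1/2}b_i<\infty$. Fatou's lemma yields
\[
\limsup_{t\to\infty}\sqrt t\,Q_Z(t)\leq\kappa\sum_i\theta_i^{-1/2}\overline w_i\lambda_i^{3/2}=\kappa\Sigma^{3/2},
\]
and the right-hand side tends to $c$ as $\eta\to0$.

For the lower bound, fix a finite set $\mathcal I$ of indices. Let $I(B;\hat B)\leq t$, and take $\xi$ independent of $(B,\hat B)$. Let $V$ consist of $\xi$ and the $B(a_i)$, $i\in\mathcal I$, rounded to multiples of $1/t$. The entropy of $V$ is $O(\log t)$. By \eqref{eq-split}, there are functions $\hat W_i$ of $(\hat B,V)$ such that $|W_i-\hat W_i|\leq|B-\hat B|+2/t$ on $J_i$. Put $u_i=I(W_i;\hat W_i)+\log t$. Since the $W_i$ are independent,
\[
\sum_{i\in\mathcal I}u_i\leq I\big(W;(\hat B,V)\big)+O(\log t)\leq t+O(\log t).
\]
All $u_i$ are at least $\log t$. Hence \eqref{eq-kappa} and H\"older's inequality give, uniformly in $\hat B$,
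\[
\E\int_0^1|B-\hat B|\,w\ \geq\ \sum_{i\in\mathcal I}\underline w_i\lambda_i^{3/2}D_W(u_i)-O(1/t)\ \geq\ (\kappa-o(1))\Big(\sum_{i\in\mathcal I}\underline w_i^{2/3}\lambda_i\Big)^{3/2}t^{-1/2}.
\]
Let $\mathcal I$ increase to $\mathbb Z$, and then let $\eta\to0$.
\end{proof}

We can now prove the results on nested trials. Below, $C_p$ denotes constants that depend only on $p$.

\begin{proof}[Proof of Theorem~\ref{thm-n-large}]
The number $nr_{1,n}$ is the mean absolute deviation of a $\operatorname{Bin}(n,p)$ variable from its median. The case $k=1$ thus follows from the central limit theorem and uniform integrability.

Let $k\geq2$. Standardise a number $m$ of successes to $(m-n_1p)/(\sigma\sqrt{n_1})$, and let $F$ be the distribution function of the standardised $\operatorname{Bin}(n_1,p)$ law. For $x\in S_2$, let $F_x$ be the empirical distribution function of its $n_2$ standardised counts, and put $\iota(x)=\sqrt{n_2}\,(F_x-F)\in L^1(\R)$. The formula for the transport distance on the line gives
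\[
\rho_2(x,y)=\frac{\sigma}{\sqrt{n_1n_2}}\,\|\iota(x)-\iota(y)\|_1.
\]
Put $S=\iota(S_2)$ and $X=\iota(\Xi_2)$.

The $\ell=n_3\cdots n_k$ second-stage experiments are the leaves of a rooted tree. Its automorphism group $G$ is transitive on the leaves and has order $\prod_{j=3}^k(n_j!)^{n_{j+1}\cdots n_k}$, so all its rates equal $T$. (For $k=2$, we have $\ell=1$ and $T=0$.) The elements of $S_k$ are the $G$-orbits on $S_2^\ell$, and unfolding \eqref{eq-rho} shows that
\begin{equation}\label{eq-reduce}
r(n_1,\ldots,n_k)=\frac{\sigma}{\sqrt{n_1n_2}}\,r_G(X),
\end{equation}
where predictions are taken in $S^\ell$. We need three properties of $X$.

First, Hoeffding's inequality gives $F(z)(1-F(z))\leq\ee^{-2\sigma^2z^2}$. By Minkowski's inequality, $(\E\|X\|_1^2)^{1/2}\leq\int\sqrt{F(1-F)}\leq C_p$. If $o$ is an element of $S$ of least norm, it follows that $v\leq C_p$ in Theorem~\ref{thm-group}.

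Second, $X$ and $Z$ can be coupled so that
\begin{equation}\label{eq-couple}
\omega=\E\|X-Z\|_1\leq C_p\min(n_1,n_2)^{-1/4}.
\end{equation}
Indeed, $X$ has the law of $\alpha\circ F$, where $\alpha$ is the uniform empirical process of $n_2$ points. By \citet{kmt}, there is a coupling with $\E\sup|\alpha-B|\leq Cn_2^{-1/2}\log n_2$. We use this for $|z|\leq\log n_2$, and the bound $\E|\alpha(F(z))-B(F(z))|\leq2\ee^{-\sigma^2z^2}$ for all other $z$. This gives $\E\|\alpha\circ F-B\circ F\|_1\leq C_pn_2^{-1/4}$. The non-uniform Berry--Esseen bound of \citet{nagaev} gives
\[
\E|B(F(z))-B(\Phi(z))|\leq|F(z)-\Phi(z)|^{1/2}\leq C_pn_1^{-1/4}(1+|z|)^{-3/2}.
\]
Integrating over $z$ proves \eqref{eq-couple}.

Third, $Q_X$ is the same whether codebooks are taken in $S$ or in $L^1(\R)$. To see this, partition $S_2$ into the nearest-point cells of a codebook in $L^1(\R)$. On each cell, take for every $z$ the lower median of the conditional law of $F_{\Xi_2}(z)$. The resulting function of $z$ increases from $0$ to $1$ through multiples of $1/n_2$, is right-continuous, and jumps only at standardised counts. It is therefore $F_y$ for some $y\in S_2$. A median minimises the mean absolute deviation, so on that cell $\iota(y)$ does at least as well as the original codeword. In particular, $|Q_X(t)-Q_Z(t)|\leq\omega$ for all $t$.

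For $k=2$, we get $r_G(X)=Q_X(0)\to Q_Z(0)=\E\|Z\|_1=c_2$, as claimed. For $k\geq3$, apply the lower bound of Theorem~\ref{thm-group} to $Z$ in $L^1(\R)$, and the upper bound to $X$ in $S$ with $s=5\log T$. Using the coupling \eqref{eq-couple} independently at each leaf, we obtain, for large $T$,
\[
D_Z(T)-\omega\leq r_G(Z)-\omega\leq r_G(X)\leq Q_Z(T-5\log T)+\omega+C_p/T.
\]
The hypotheses of \eqref{eq-general} give $\omega=o(T^{-1/2})$. So $r_G(X)\sim cT^{-1/2}$ by Lemma~\ref{lem-gauss}, and \eqref{eq-general} follows from \eqref{eq-reduce}. If all lengths equal $n$, then $\log(n!)/n\leq T\leq\log(n!)/(n-1)$. Hence $T\sim\log n$ uniformly in $k\geq3$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-n-fixed}]
Predicting $n$ copies of an optimal $y\in S_k$ shows that $r_{k+1,n}\leq r_{k,n}$. So the limit $r_n$ exists, and its asymptotics follow from the uniformity in Theorem~\ref{thm-n-large}.

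To see that $r_n>0$ for every $n\geq2$, let $H_k$ be the entropy of $\Xi_k$ and let $b=\log(n!)/(n-1)$. A list of $n$ outcomes is determined by its multiset and a permutation, so $nH_k\leq H_{k+1}+\log(n!)$. Equivalently,
\[
H_{k+1}-b\geq n(H_k-b).
\]
Since $\Xi_k$ determines the total number of successes, $H_k$ is at least the entropy of $\operatorname{Bin}(n^k,p)$, which exceeds $b$ for large $k$. It follows that $\liminf_kn^{-k}H_k>0$.

On the other hand, fix a binary word of length $n^k$ that represents an optimal $y$. Take a closest word that represents $\Xi_k$, and consider the set of positions where the two differ. This set determines $\Xi_k$ and has expected size $n^kr_{k,n}$. By subadditivity and concavity of entropy, $H_k\leq n^kh(r_{k,n})$, where $h$ is the binary entropy function. Hence $r_n>0$.

Finally, reversing one toss changes $\rho_k(\Xi_k,y)$ by at most $n^{-k}$. The bounded differences inequality \citep{mcdiarmid} gives, for all $y\in S_k$ and $u>0$,
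\[
\PP\big(|\rho_k(\Xi_k,y)-\E\rho_k(\Xi_k,y)|\geq u\big)\leq2\exp(-2n^ku^2).
\]
The expectation is at least $r_n$ for every $y$, and it tends to $r_n$ for optimal $y$. Both limits follow.
\end{proof}

\end{document}
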